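\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Nearly Quadratic Bound on the Convergence Time for Finite-State Distributed Binary Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact majority voting in a network whose nodes call random neighbors at the ticks of independent clocks. The four-state algorithm of B\'en\'ezit et al.\ converges in $O(N^3\log N)$ expected ticks on every connected graph of size $N$. We show that bounded memory does not force cubic time. For every $\varepsilon>0$ we construct a randomized algorithm, with a number of states depending only on $\varepsilon$, that finds the majority with probability one on every fixed connected graph, and whose outputs stop changing after $O(N^{2+\varepsilon})$ expected ticks. The nodes know nothing about the graph and cannot tell their neighbors apart. The exponent $2$ cannot be lowered, even with unlimited memory. The proof uses electric networks, threshold coalescing random walks, and routes recognized by finite automata.
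\end{abstract}

\section{Introduction}

Quantized consensus asks how a network can compute with messages of bounded length \cite{Kashyap}, usually under the asynchronous gossip model of \cite{Boyd}. Its simplest case is binary voting: every sensor holds ``\emph{yes}'' or ``\emph{no}'', and all must learn the majority. Each call costs energy, so one wants few calls, together with a memory that does not grow with the network.

B\'en\'ezit et al.\ \cite{Benezit} solved the problem on every connected graph with four states, and Draief and Vojnovi\'c \cite{Draief} gave a spectral analysis of their algorithm. Shang et al.\ \cite{Shang} bounded its expected convergence time by $O(N^4\log N)$ clock ticks, and later by $O(N^3\log N)$ \cite{Shang2}. Metropolis rates give a similar cubic bound for quantized consensus on time-varying graphs \cite{Basar}. In these algorithms opinions travel by random walk, which takes cubic time on a line.

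Faster algorithms are known for special graphs or with growing memory, in the model where edges are sampled uniformly. Kosowski and Uzna\'nski \cite{KU} obtain $O(N^{1+\varepsilon})$ interactions with finitely many states on the complete graph. Rybicki et al.\ \cite{Trees} obtain $O(N^2\log N)$ on trees of maximum degree $\Delta$, with $2^{O(\Delta^2)}$ states. The algorithms of \cite{AGR,RSSV} use a growing number of states and remain cubic on a cycle. Their clocks must be tuned to the graph, and \cite{Counting} observes that this is true of all known phase clocks on graphs. To our knowledge, no finite-state algorithm was known to beat the exponent $3$ on arbitrary graphs.

In this paper we determine the best exponent in the model of \cite{Shang}. For every $\varepsilon>0$, a finite-state algorithm with a randomized update rule converges in $O(N^{2+\varepsilon})$ expected ticks on every connected graph, while every algorithm needs $\Omega(N^2)$ ticks on a line. There are two main ingredients. One is a finite-state clock that adjusts itself to the size of an unknown graph. The other is a labeling with boundedly many labels that leads every node to a leader along a walk of total degree $O(N)$.

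Several ideas are borrowed. A fast computation backed by a slow exact one appears in \cite{AAE,KU}, and \cite{KU} controls its clocks by a slowly decaying population. Our particle system is the threshold coalescing walk, studied on lattices of high dimension in \cite{Stephenson}, following \cite{BK}. The three clock phases resemble the excitable medium of \cite{GH}. Nested random samples are used as in \cite{TZ}, and storing distances modulo $3$ is folklore.

Section II states the model. Section III constructs and analyzes the algorithm. Section IV gives the lower bound on line networks and an application to quantized averages. Section V concludes.

\section{Problem Statement}

The network is a fixed connected simple graph $\G=(\V,\mathcal E)$ with $N\ge2$ nodes, and $d_v$ is the degree of $v$. Every node has an independent Poisson clock of rate one. When the clock of $u$ ticks, $u$ \emph{calls} a uniformly random neighbor $v$, and the edge $uv$ is \emph{activated}. Thus $uv$ is activated at rate
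\[
w_{uv}=1/d_u+1/d_v .
\]
Node $v$ holds an integer vote $x_v$ with $|x_v|\le R$, where $R$ is a constant. The correct \emph{verdict} is \emph{yes} if $\sum_v x_v\ge0$, and \emph{no} otherwise. Binary consensus is the case $x_v=\pm1$.

\begin{mydef}[Finite-State Algorithm]
An algorithm consists of a finite set of states, an initial state for each vote, an output for each state, and an update rule. At each call, the rule replaces the states of caller and callee by a random pair, whose law depends only on the ordered pair of old states.
\end{mydef}

There are no identifiers, port numbers or initial leader, and nothing in the algorithm depends on $\G$. Messages have bounded length.

\begin{mydef}[Convergence Time]
The convergence time is the least number of ticks after which all outputs are correct forever.
\end{mydef}

A finite expected convergence time implies correctness with probability one. Internal states may keep changing after convergence. As in \cite{KU}, we do not require \emph{stabilization}, the stronger condition used in \cite{Trees,RSSV} that no possible sequence of later calls could change an output.

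\section{An Upper Bound on the Convergence Time for Finite-State Consensus}

Our main result is the following.

\begin{thm}\label{main}
For every $\varepsilon>0$ and every $R$ there is a finite-state algorithm whose expected convergence time is $O(N^{2+\varepsilon})$, for all connected graphs and all votes. The number of states and the implied constant depend only on $\varepsilon$ and $R$.
\end{thm}

We first build alarms that ring at rate roughly $t^{-a}$ at time $t$, whatever the graph. Early on they ring everywhere, and nothing computed then can be trusted. For $a$ slightly below $2$, however, they fall silent shortly after time $N$. We use their last rings to restart the network and to drive a small number of synchronous rounds (Theorem \ref{clock}). These rounds suffice to add up the votes (Theorem \ref{program}). A slow algorithm then removes the chance of error.

\subsection{Definition and Notation}

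We work in continuous time. The sequence of configurations is independent of the tick times, so the expected number of ticks until convergence is $N$ times the expected time. Implied constants never depend on $\G$, and $N$ is assumed large unless stated otherwise.

The algorithm consists of a fixed number of \emph{threads}. Each call is given to a uniformly random thread. After time is rescaled by a constant, the threads see independent copies of the original process of calls. We use this time scale throughout.

\begin{mydef}[Cost]
The cost of a walk $v_0,\dots,v_l$ in $\G$ is $d_{v_0}+\dots+d_{v_l}$.
\end{mydef}

A node is adjacent to at most three nodes of a shortest path. Hence shortest paths have cost at most $3N$, a fact used in \cite{Ikeda,Shang2}.

The \emph{biased random walk} of \cite{Shang} jumps across $uv$ at rate $w_{uv}$. Its transition probabilities $p_t(u,v)$ are symmetric. Put $p^*(t)=\max_{u,v}p_t(u,v)$.

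\subsection{Random Walk on the Weighted Graph}

We use the standard analogy with the electric network of conductances $w_{uv}$ \cite{Aldous}. The edge $uv$ has resistance at most $\min(d_u,d_v)$.

\begin{lem}\label{walk}
For all $N\ge2$ the following hold.
\begin{enumerate}
\item[(a)] $p^*(t)\le\max(2/N,\,4/\sqrt t)$.
\item[(b)] $p_t(u,v)\ge1/(2N)$ for $t\ge3N^3$.
\item[(c)] From any node, the expected number of jumps by time $t$ is at most $3t+\ln N$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $D(f)=\sum_{uv\in\mathcal E}w_{uv}(f(u)-f(v))^2$.

(a) By Cauchy--Schwarz, $p^*=p^*(t)$ equals $p_t(x,x)$ for some $x$. Suppose $p^*>2/N$. Put $f=p_t(x,\cdot)$ and $A=\{f>p^*/2\}$, so that $|A|\le2/p^*<N$. Take a shortest path from $x$ to $\V\setminus A$, and let $y$ be its last node in $A$. The nodes before $y$ have all their neighbors in $A$, so their degrees sum to at most $3|A|$. The edges from $y$ to $\V\setminus A$ have total conductance at least $1/|A|$, since $y$ has fewer than $|A|$ neighbors in $A$. So the effective resistance from $x$ to $\V\setminus A$ is at most $4|A|$, and
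\[
D(f)\ge\frac{(p^*/2)^2}{4|A|}\ge\frac{(p^*)^3}{32}.
\]
The spectral decomposition and the inequality $\alpha e^{-2\alpha t}\le e^{-\alpha t}/(et)$ give $D(f)\le p^*/(et)$. Hence $p^*\le4/\sqrt t$.

(b) All effective resistances are at most $3N$, so $(\max f-\min f)^2\le3N D(f)$ for every $f$. The spectral gap is therefore at least $1/(3N^2)$, and $|p_t(u,v)-1/N|\le e^{-N}\le1/(2N)$.

(c) Call a jump a \emph{push} if it goes from caller to callee, and a \emph{pull} otherwise. Pushes form a Poisson process of rate one. Under the uniform initial distribution, time reversal preserves the law of the walk and exchanges the two kinds. So the number $Y$ of pulls is then also Poisson with mean $t$. From a fixed node we get $\E e^Y\le Ne^{(e-1)t}$, and Jensen's inequality gives $\E Y\le2t+\ln N$.
\end{proof}

\subsection{Alarms}

\begin{mydef}[Layer]
A layer of capacity $h$ starts with $h$ particles at each node. The particles take independent biased random walks, except that a particle is removed when it jumps to a node already holding $h$ particles. The number of particles at $v$ at time $t$ is $\eta_t(v)$.
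\end{mydef}

A layer uses $2h$ threads, one for each direction (push or pull) and each $i\le h$. The thread moves one particle if the sending node holds at least $i$. These updates preserve the coordinatewise order of configurations, so the layer is monotone in its initial configuration. A nonempty layer never becomes empty.

\begin{lem}\label{density}
From any initial configuration, $\E\eta_t(v)\le C_h\bigl(t^{-1/(h+2)}+1/N\bigr)$, where $C_h$ depends only on $h$.
\end{lem}

\begin{proof}
The function $m(t)=\max_v\E\eta_t(v)$ is nonincreasing and at most $h$. Let $8(h+1)/N\le\rho\le h$ and $\tau=(16(h+1)/\rho)^2$. Then $p^*(\tau)\le\rho/(4(h+1))$.

Suppose that $m(s+\tau)\ge\rho$, with the maximum attained at $v$. Given $\eta_s$, let the particles move for time $\tau$ without removal, and let $Y$ count those ending at $v$. Then
\[
\eta_{s+\tau}(v)\le\min(Y,h)\le Y-\mathbf 1\{Y>h\}.
\]
Given $\eta_s$, the variable $Y$ is a sum of independent indicators, each of mean at most $p^*(\tau)$. Its conditional mean $\mu$ satisfies $\mu\le h$ and $\rho\le\E\mu\le m(s)$.

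If $\mu\ge\rho/2$, we can greedily form $h+1$ disjoint groups of indicators, each of total mean between $b=\mu/(2(h+1))$ and $2b$. Each group contributes to $Y$ with probability at least $1-e^{-b}\ge b/2$. So $\Pr(Y>h\mid\eta_s)\ge(b/2)^{h+1}$. Since $\E[\mu\mathbf 1\{\mu\ge\rho/2\}]\ge\rho/2$, Jensen's inequality gives
\[
m(s+\tau)\le m(s)-c_h\rho^{h+1}
\]
with $c_h>0$. Thus $m$ falls from $2\rho$ to below $\rho$ in time $O(\tau\rho^{-h})=O(\rho^{-h-2})$. Summing over successive halvings proves the lemma.
\end{proof}

An \emph{$(h,M)$-detector} consists of $M$ independent layers of capacity $h$ and one more thread. It \emph{rings} at $v$ when $v$ makes a call in that thread while all $M$ layers are occupied at $v$. An \emph{alarm} consists of $6h$ independent such detectors, and rings when one of them does.

\begin{lem}\label{alarm}
For all $a,\delta>0$ there is an alarm, said to have exponent $a$, with these properties.
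\begin{enumerate}
\item[(a)] For $1\le t\le N^{20}$, its expected rate of rings at any node at time $t$ is $O(t^{-a})$.
\item[(b)] Let $N\le t\le N^2$, let $I\subseteq[0,t]$ be an interval with $|I|\ge N$, and let $U\subseteq\V$. If $|U||I|t^{-a}\ge N^\delta$, then it rings in $U$ during $I$ with probability $1-O(N^{-6})$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $M=\lceil a(h+2)\rceil$, and take $h\ge20$ so large that $(M+5)/(h-1)\le a+\delta/2$. Part (a) follows from Lemma \ref{density} and the independence of the layers.

For (b), put $\rho=t^{-1/(h-1)}\le N^{-1/h}$. It suffices to show that one detector fails to ring with probability $O(\rho)$. The assumptions give
\begin{equation}\label{large}
|I|\ge N\ge\rho^{-5},\qquad |U||I|\rho^M\ge\rho^{-5}.
\end{equation}
In each layer, start independent Poisson($\rho$) numbers of \emph{free} particles at the nodes, and let them walk without removal. This system is stationary, and a node is occupied with probability $\theta=1-e^{-\rho}\ge\rho/2$. Let $X$ be the time in $I$ during which all $M$ free layers occupy $v$, summed over $v\in U$. Then $\E X=|U||I|\theta^M$.

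A free layer occupies $u$ at time $s$ and $v$ at time $s'$ with probability at most $\theta^2+\rho\,p_{|s-s'|}(u,v)$. Indeed, the particles that make both visits, only the first, or only the second form independent Poisson families. If $|s-s'|\ge\rho^{-4}$, the $M$th power of this bound is $\theta^{2M}(1+O(\rho))$, by Lemma \ref{walk}(a). In all cases it is at most $2^M(\theta^{2M}+\rho^Mp_{|s-s'|}(u,v))$. So the remaining pairs of times contribute
\[
O\bigl(\rho^{-4}|I|\,(|U|^2\theta^{2M}+|U|\rho^M)\bigr)
\]
to $\E X^2$, which is $O(\rho)(\E X)^2$ by (\ref{large}). Chebyshev's inequality gives $\Pr(X<\E X/2)=O(\rho)$.

By monotonicity we may start each true layer from the free configuration truncated at $h$, and let its particles follow the free trajectories. Call a free particle \emph{spoiled} once it has shared a node with at least $h$ other free particles, at time $0$ or just after one of its own jumps. Unspoiled particles are present in the true layer. Given the trajectory of one particle, the others still form the same Poisson system (Mecke's formula). So each such occasion spoils it with probability at most $\rho^h$. By reversibility and Lemma \ref{walk}(c), the expected number of spoiled particles at a given node and time $s\le t$ is at most
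\[
\rho\cdot\rho^h(1+3t+\ln N)\le5t\rho^{h+1}=5\rho^2 .
\]
Deleting the spoiled particles therefore reduces $X$ by $O(\rho)\E X$ in expectation. By Markov's inequality, at least $\E X/4$ remains with probability $1-O(\rho)$. In that case the detector is silent with conditional probability at most $e^{-\E X/4}=O(\rho)$.
\end{proof}

\subsection{Synchronization}

Fix $\gamma=\min(\varepsilon/32,10^{-4})$ and write
\[
t_x=N^{1+x\gamma},\qquad L=t_3,\qquad W=t_{20},\qquad \Lambda=12\ln N .
\]
Quantities that depend on $N$ occur only in the analysis.

\begin{mydef}[Round Program]
A round program gives each node finitely many bits, initialized from its vote. It specifies a randomized opening update and a deterministic closing update for single nodes, and a deterministic rule for pairs. In a round, each node opens once and later closes, and the pair rule is applied whenever an edge between open nodes is activated. The round is proper if all nodes are open throughout an interval of length $W/2$, and each edge $uv$ is activated in every subinterval of length $\Lambda\min(d_u,d_v)$.
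\end{mydef}

\begin{thm}\label{clock}
Every round program can be run by a finite-state algorithm so that the following holds on an event of probability $1-O(N^{-\gamma/2})$, independent of the program's coin tosses. At some moment all nodes hold the program's initial values. From then until time $N^{20}$ the program runs in successive proper rounds, of which the last may be unfinished. At least $N^\gamma/5$ of these rounds are finished by time $2t_{32}$.
\end{thm}

We use the following independent alarms, all with $\delta=\gamma/2$:
\begin{itemize}
\item a \emph{start} alarm and a \emph{stop} alarm of exponent $2-34\gamma$;
\item a \emph{reset} alarm of exponent $2-31\gamma$;
\item $K=\lceil3/\gamma\rceil$ \emph{wake} alarms of exponent $1-25\gamma$.
\end{itemize}
One further thread is the \emph{main} thread, and its calls are \emph{contacts}. Each node is \emph{idle}, \emph{open} or \emph{resting}, and is initially idle. The rules are:
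\begin{enumerate}
\item An idle node opens on contact with an open node, or when the start alarm rings at it.
\item An open node closes, and begins to rest, on contact with a resting node or when the stop alarm rings at it.
\item A resting node becomes idle once all $K$ wake alarms have rung at it during its rest.
\item Two open nodes in contact apply the pair rule.
\end{enumerate}
Each node also keeps its vote, a request bit and a restart bit. The reset alarm sets the request bit where it rings. On opening, a node copies its request bit to its restart bit and clears the request. Open nodes in contact take the OR of their restart bits. A node that closes with its restart bit set restores the program's initial values.

\begin{lem}\label{events}
With probability $1-O(N^{-\gamma/2})$ all of the following hold.
\begin{enumerate}
\item[(A1)] The reset alarm rings in $[2t_{30},3t_{30}]$, and does not ring in $[t_{32},N^{20}]$.
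\item[(A2)] The start and stop alarms both ring in each of the first $\lfloor N^\gamma\rfloor$ consecutive intervals of length $t_{31}$ after time $t_{32}$. Neither rings in $[t_{35},N^{20}]$.
\item[(A3)] Neither of them rings in $[t_{30},t_{30}+W]$. In $[t_{30},t_{35}]$, no start ring is within time $W$ of a stop ring.
\item[(A4)] In $[t_{30},t_{36}]$, no node hears all $K$ wake alarms within time $L$, and every node hears all of them in every interval of length $2t_{12}$.
\item[(A5)] Each edge $uv$ has a contact in every subinterval of $[0,N^2]$ of length $\Lambda\min(d_u,d_v)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $a=2-y\gamma$ and $0\le x,y\le36$ we have
\begin{equation}\label{count}
N^{(y-x)\gamma}\le Nt_x^{1-a}=N^{(y-x)\gamma+xy\gamma^2}\le N^{(y-x+0.2)\gamma}.
\end{equation}
By Lemma \ref{alarm}(a), the expected number of rings in $[t_x,N^{20}]$ is $O(Nt_x^{1-a})$. This gives the silences in (A1) and (A2). The rings follow from Lemma \ref{alarm}(b) with $U=\V$, because $N|I|t^{-a}\ge N^\gamma/9$ in each case.

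After time $t_{30}$, the start and stop alarms have expected total rate $O(N^{4.2\gamma}/t_{30})$. A given interval of length $2W$ thus contains one of their rings with probability $O(N^{-5.8\gamma})$. There are $O(N^{4.2\gamma})$ start rings in $[t_{30},t_{35}]$ in expectation, and the two alarms are independent. This gives (A3).

For $a=1-25\gamma$ we have $t_{30}^a\ge t_4$ and $t_{36}^a\le t_{11}$. So all $K$ wake alarms ring at a given node in a given interval of length $2L$ with probability $O(N^{-\gamma K})=O(N^{-3})$. By Lemma \ref{alarm}(b), one of them misses a given node in a given interval of length $t_{12}$ with probability $O(N^{-6})$. A union bound over the nodes and over grids of fewer than $N$ intervals gives (A4).

Finally, $uv$ has no contact in a given interval of length $\Lambda\min(d_u,d_v)/2$ with probability at most $N^{-6}$. A union bound gives (A5).
\end{proof}

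The configuration at time $t_{30}$ may be arbitrary, with waves of opening nodes chased by waves of resting nodes. The next lemma shows that such waves die out before any node that they pass has finished its rest.

\begin{lem}\label{clean}
Outside an event of probability at most $1/N$, conditions (A3)--(A5) imply that at time $t_{30}+W$ the nodes are all open or all idle.
\end{lem}

\begin{proof}
Put $s=t_{30}$ and consider the window $[s,s+L]$. In it, nodes open and close only by contact, and a node that closes rests until the window ends. So each node $v$ has at most one open period in the window. Let $s_v\ge s$ be its beginning. Call $v$ \emph{young} at time $t$ if it is open and $t-s_v\le\Lambda d_v$.

If a neighbor $u$ of $v$ is open at some time $t\ge s_v$ in the window, then
\begin{equation}\label{ages}
s_v-s_u\le\Lambda\min(d_u,d_v).
\end{equation}
Otherwise $u$ is open and $v$ is not throughout $(s_u,s_v)$. By (A5) this interval contains a contact between them, which would open $v$ or close $u$.

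By (\ref{ages}), only a young node can open a neighbor. So once there is no young node, no node opens during the rest of the window. We show that this happens by time $s+L/2$.

Let $Z(t)$ count the openings and closings by contact in $[s,t]$, and let $\nu(t)$ be their total rate. In the window, $Z\le2N$. Suppose that $v$ is young at time $t$. By (\ref{ages}), each open neighbor $u$ satisfies $t-s_u\le2\Lambda d_v$. Any call from $v$ to a neighbor that is not open increases $Z$. Hence
\[
\nu(t)\ge1-\frac{\#\{\text{open neighbors of }v\}}{d_v}
\ge1-\sum_{u\text{ open}}\min\Bigl(1,\frac{2\Lambda}{t-s_u}\Bigr).
\]
The last sum has integral at most $2\Lambda N(1+\ln L)=o(L)$ over the window. So if young nodes exist throughout $[s,s+L/2]$, the integral of $\nu$ over that interval is at least $L/3$. Without any conditioning,
\[
2^{-Z(t)}\exp\Bigl(\frac12\int_s^t\nu\Bigr)
\]
is a martingale of mean one. By Markov's inequality, the event just described has probability at most $4^Ne^{-L/6}\le1/N$.

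We may thus assume that no node opens in $(s+L/2,s+L]$. If all nodes are open at time $s+L/2$, they remain so until $s+W$. Otherwise, choose a node that is not open and follow a shortest path from it to any other node. Since nobody opens, a contact between an open node and a node that is not open must close the former. By (A5), no node is open after a further time $3\Lambda N\le L/2$. By (A3) and (A4), all are idle at time $s+W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clock}]
Assume the conclusions of Lemmas \ref{events} and \ref{clean}. They depend only on the calls, and not on the program's coins. Consider times after $t_{30}+W$.

When all nodes are idle, stop rings have no effect. A start ring opens all nodes within time $3\Lambda N$. They stay open until the next stop ring, which comes at least $W$ after that start ring.

When all nodes are open, start rings have no effect. A stop ring closes all nodes within time $3\Lambda N<L$, before any rest ends. All are idle after a further $2t_{12}$, and hence before the next start ring.

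So every opening belongs to a proper round, and the rounds do not overlap. No node opens or closes in $[t_{35}+W,N^{20}]$. Any four consecutive intervals in (A2) contain a finished round, so $[t_{32},2t_{32}]$ contains at least $\lfloor N^\gamma/4\rfloor$ rounds.

In a proper round a restart bit reaches every node, so either all nodes restart or none does. By (A1), some proper round has a restart. The first round beginning after $t_{32}$ uses up all remaining requests, and no more arise before time $N^{20}$. The end of the last round with a restart is the required moment.
\end{proof}

\subsection{Adding the Votes in Few Rounds}

\begin{thm}\label{program}
There is a round program which, when run in proper rounds that are independent of its coins, has the following property with probability $1-O(1/N)$. It halts after $O(N^{\gamma/4}\ln N)$ rounds, with the correct verdict stored at every node.
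\end{thm}

In a proper round, a message relayed along a walk of cost $c$ arrives within time $\Lambda c$. Since $\Lambda N=o(W)$, one round suffices for any walk of cost $O(N)$. In particular, all nodes can learn the OR of bits held by the nodes. So they can keep identical copies of a finite program counter, and branch on whether some node has a given property. We describe the program in these terms. Its behavior on inconsistent states is arbitrary.

A breadth-first search from a leader could take $N$ rounds. We use a bounded number of shallow searches instead, on a sequence of shrinking graphs.

\subsubsection{Sampling}
Put $k=\lceil8/\gamma\rceil$ and $J=6k$. Initially every node is alive, is a candidate, and has $J$ bits equal to $1$. Repeat the following steps, with independent coins, until no node is alive.
\begin{itemize}
\item Each living node stays alive with probability $2^{-k}$.
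\item Each bit of each node is set to $0$ with probability $1/2$.
\item Each node draws a uniform number in $\{1,\dots,2^J\}$. A candidate withdraws if another candidate has drawn a larger number.
\end{itemize}
An iteration takes $O(1)$ rounds. The number $\ell$ of iterations satisfies $\Pr(\ell\le i)=(1-2^{-ki})^N$. So with probability $1-O(1/N)$, the number $\beta=2^{-\ell}$ satisfies
\begin{equation}\label{beta}
\tfrac12N^{-2/k}\le\beta\le N^{-1/(2k)} .
\end{equation}
Condition on such an $\ell$. The bits are independent and equal $1$ with probability $\beta$. Two nodes draw the same sequence of numbers with probability $\beta^J\le N^{-3}$. So with probability $1-O(1/N)$ exactly one candidate remains, the \emph{leader}.

Let $S_j$ consist of the leader and the nodes whose first $j$ bits equal $1$. Then $\V=S_0\supseteq\dots\supseteq S_J$. With probability $1-O(1/N)$, the set $S_J$ contains only the leader. We assume this below.

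\subsubsection{Links and routes}
We define inductively a family of walks in $\G$, the \emph{$j$-links}. They have both ends in $S_j$, and the family is closed under reversal. A $0$-link is a single edge. Let $\G_j$ be the graph on $S_j$ in which distinct nodes are adjacent when a $j$-link joins them, and let $\dist_j$ be its distance. For $j<J$ make the following definitions.
\begin{itemize}
\item For $v\in S_j$, let $\lambda_j(v)=\dist_j(v,S_{j+1})\bmod3$.
\item A $j$-link from $u$ to $v$ is \emph{descending} if $\lambda_j(v)\equiv\lambda_j(u)-1\pmod 3$. This holds exactly when it lowers the distance to $S_{j+1}$ by one.
\item A \emph{$j$-descent} is a concatenation of zero or more descending $j$-links that ends in $S_{j+1}$.
\item A \emph{$(j+1)$-link} is a reversed $j$-descent, followed by a $j$-link, followed by a $j$-descent.
\end{itemize}
If $\G_j$ is connected, every $v\in S_j$ starts a $j$-descent. Choose one and call its end $\psi_j(v)$. The map $\psi_j$ fixes $S_{j+1}$, and sends adjacent nodes of $\G_j$ to equal or adjacent nodes of $\G_{j+1}$. By induction, all $\G_j$ are connected.

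A \emph{route} is a concatenation of a $0$-descent, a $1$-descent, and so on up to a $(J-1)$-descent. Every node starts a route, and every route ends at the leader. Routes need not be shortest paths, but they obey a similar bound.

\begin{lem}\label{cost}
Every link and every route has cost at most $\kappa N$, where $\kappa$ depends only on $J$.
\end{lem}

\begin{proof}
Let $\phi_j=\psi_{j-1}\circ\dots\circ\psi_0$, with $\phi_0$ the identity. We first show that if $z$ lies on a $j$-link starting at $u$, then
\begin{equation}\label{near}
\dist_j(\phi_j(z),u)\le2j+1 .
\end{equation}
This is clear for $j=0$. For the induction, note that two $j$-descents from the same node end at equal or adjacent nodes of $\G_{j+1}$. Indeed, either both are trivial, or the reverse of one followed by the other is a $(j+1)$-link.

Let $z$ lie on a $(j+1)$-link from $u$ to $u'$. Then $z$ lies on one of its constituent $j$-links, whose first node $y$ has a $j$-descent to $u$ or to $u'$. Hence $\dist_{j+1}(\psi_j(y),u)\le2$. Since $\psi_j$ does not increase distances, $\dist_{j+1}(\phi_{j+1}(z),\psi_j(y))\le2j+1$. This proves (\ref{near}).

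Put $\kappa_0=2$ and $\kappa_{j+1}=(8j+11)\kappa_j$. Fix $v\in\V$. We claim that a $j$-link makes at most $\kappa_j$ visits to neighbors of $v$. This is clear for $j=0$. Assume it for $j$, and consider a $j$-descent whose links start at $y_0,y_1,\dots$. The distance to $S_{j+1}$ falls by one with each link, so $\dist_j(y_i,y_{i'})\ge|i-i'|$. If the link starting at $y_i$ visits a neighbor of $v$, then (\ref{near}) gives $\dist_j(\phi_j(v),y_i)\le2j+2$. At most $4j+5$ indices $i$ have this property. So a $j$-descent makes at most $(4j+5)\kappa_j$ such visits, and a $(j+1)$-link at most $\kappa_{j+1}$. This proves the claim.

A route makes at most $\sum_{j<J}(4j+5)\kappa_j\le\kappa_J$ such visits. The cost of a walk is the sum over $v$ of its number of visits to neighbors of $v$. So we may take $\kappa=\kappa_J$.
\end{proof}

\subsubsection{Computing the labels}
The \emph{label} of a node records the sets $S_j$ that contain it and its values $\lambda_j$. Labels come from a fixed finite alphabet, and a walk spells a word of labels. Links and routes were defined by conditions on end labels, reversal, concatenation at a shared node, and repetition. These operations preserve regular languages. So for each $j$ a deterministic finite automaton, independent of $\G$, recognizes the $j$-links from their words, reading no $\lambda_i$ with $i\ge j$. Another automaton recognizes the routes.

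Given such an automaton, a \emph{slot} is a pair $(v,q)$ of a node and an automaton state. The \emph{initial} slot of $v$ has the state reached by reading the label of $v$ alone. A slot is \emph{accepting} if its state is. There is an \emph{arc} from $(u,q)$ to $(v,q')$ if $uv\in\mathcal E$ and the label of $v$ takes $q$ to $q'$. Directed walks from initial to accepting slots correspond exactly to recognized walks in $\G$.

A node has boundedly many slots, and two nodes in contact can determine all arcs between them. They can therefore copy marks along arcs, forward or backward, without knowing each other's identity. By Lemma \ref{cost}, a mark traverses any recognized walk in one round.

We compute $\lambda_0,\dots,\lambda_{J-1}$ in turn. First set $\lambda_j=0$ on $S_{j+1}$. In step $i=1,2,\dots$, clear all marks, mark the initial slots of the nodes where $\lambda_j$ is already set, and copy marks forward in the automaton for $j$-links. A node of $S_j$ that has no value yet, and has a marked accepting slot, sets $\lambda_j=i\bmod3$. Stop when all of $S_j$ have values. This is breadth-first search in $\G_j$, with $O(1)$ rounds per step.

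To bound its depth, condition only on $\ell$, the leader and $S_0,\dots,S_j$, which determine $\G_j$. Each node of $S_j$ other than the leader lies in $S_{j+1}$ independently with probability $\beta$. Put $r=\lceil3\beta^{-1}\ln N\rceil$. A ball of radius $r$ in the connected graph $\G_j$ contains the leader or at least $r$ other nodes. It misses $S_{j+1}$ with probability at most $N^{-3}$. By a union bound and (\ref{beta}), with probability $1-O(1/N)$ all $J$ searches together take $O(N^{\gamma/4}\ln N)$ rounds.

\subsubsection{Summation}
Now use the automaton for routes. Call a slot \emph{useful} if it lies on a directed walk from an initial to an accepting slot. Spend one round marking forward from all initial slots, and one marking backward from all accepting slots. The useful slots are exactly those marked both times. Discard the others.

Every remaining directed walk projects to part of a route, and so has cost at most $\kappa N$. Merge the leader's slots into one \emph{root} and delete its outgoing arcs. Every other slot has an outgoing arc, because all routes end at the leader.

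Place each vote in the initial slot of its node, and $0$ in all other slots. Repeat the following steps until all values are $0$.
\begin{enumerate}
\item For one round, nodes in contact go through the arcs between them in a fixed order. If an arc leads from an odd value $y$ to a value $y'$, replace $(y,y')$ by $(0,y+y')$ when $y'$ is odd, and by $(y',y)$ when $y'$ is even.
\item The leader takes a \emph{digit} $b$, equal to the sign of the root's value if that value is odd, and to $0$ otherwise. It subtracts $b$ from the root and remembers its latest nonzero digit.
\item Every value is halved.
\end{enumerate}
Finally, the leader broadcasts \emph{no} if its latest nonzero digit is $-1$, and \emph{yes} otherwise. All nodes store this verdict and halt.

\begin{proof}[Proof of Theorem \ref{program}]
Only the summation remains to be checked. Step 1 preserves the sum of the values. It adds only odd values, and their sum is even. So if the values lie in $[-R,R]$ before Step 1, they stay in $[-2R,2R]$ and return to $[-R,R]$ in Step 3. The memory is thus bounded.

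An odd value moves only along arcs and is never blocked. In a slot of $v$ other than the root, it moves or is merged within time $\Lambda d_v$. So after time $\Lambda\kappa N\le W/2$ only the root can be odd, and the halving is exact.

The sum of absolute values at least halves in each iteration, so there are $O(\ln N)$ iterations. If the digits are $b_0,b_1,\dots$, then
\[
\sum_vx_v=\sum_ib_i2^i,\qquad b_i\in\{-1,0,1\}.
\]
This sum has the sign of its last nonzero digit, and is $0$ if there is none. The verdict is therefore correct.
\end{proof}

Running this program by Theorem \ref{clock} gives the \emph{fast algorithm}.

\begin{cor}\label{fast}
With probability $1-O(N^{-\gamma/2})$, the fast algorithm holds the correct verdict at every node throughout $[2t_{32},N^{20}]$.
\end{cor}

\subsection{Convergence Speed Analysis}

The fast algorithm may fail, and we have no control over it after time $N^{20}$. We therefore pass the output to a \emph{slow algorithm}, a variant of that of \cite{Benezit}, which has its own thread.

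Each node starts with a \emph{strong} token carrying its vote. The two tokens on an activated edge change places. If both are strong and their values have product at most $0$, they merge: one takes the sum and the other becomes \emph{weak}. A strong token has verdict \emph{yes} exactly when its value is nonnegative. A weak token copies the verdict of each strong token that it meets.

\begin{lem}\label{slow}
The time $T_0$ at which the slow algorithm converges satisfies $\E T_0^2=O(N^{10})$ and $\Pr(T_0>N^6)=O(e^{-N})$, for all $N\ge2$.
\end{lem}

\begin{proof}
Call a period in which every two tokens meet a \emph{sweep}. Suppose that a sweep has no merge. Then there is only one strong token, or all strong values are nonzero and of one sign. Their sum is $\sum_vx_v$, so all verdicts are correct from the end of that sweep on. There are fewer than $N$ merges, so $N$ sweeps suffice.

By Theorems 2 and 3 of \cite{Shang}, two tokens meet within $2N^4$ expected ticks, that is, within expected time $2N^3$, from any positions. By repeated use of Markov's inequality and a union bound, a period of length $O(N^3\ln N)$ is a sweep with probability at least $1/2$, whatever the past. So $T_0$ is dominated by $O(N^3\ln N)$ times a sum of $N$ independent geometric variables of mean $2$. Both bounds follow.
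\end{proof}

The change from the fast to the slow verdict must happen late and be permanent. It is made by a \emph{switch}. This is a $(4,12)$-detector in which each ring is retained with a small constant probability $\xi$. By Lemma \ref{density}, from any configuration, its expected rate at any node a time $t\le N^6$ later is at most $C\xi\min(1,t^{-2})$. Choose $\xi$ so that this bound has integral at most $1/4$.

Each node also has a \emph{flag}, initially down, and starts with one \emph{blocker}. In a separate thread, the ends of an activated edge exchange their blockers, if any. A ring of the switch at $v$ destroys the blocker at $v$, if there is one, and raises the flag of $v$. The flag is lowered whenever $v$ holds a blocker.

\begin{lem}\label{switch}
\emph{(a)} For each $v$, with probability $1-O(N^{-1/20})$ the flag of $v$ is down throughout $[N,N^6]$.

\emph{(b)} There are constants $c,C>0$ such that, for all $N\ge2$, the time $T_1$ after which all flags stay up satisfies $\Pr(T_1>t)\le CN\exp(-ct/N^{15})$.
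\end{lem}

\begin{proof}
(a) The switch rings at $v$ in $[\sqrt N,N^6]$ with probability $O(N^{-1/2})$. So it suffices to show that $v$ holds a blocker at some time in $[\sqrt N,N]$.

The exchanges define $N$ trajectories, one through each node at each time, and each is a biased random walk. Put $m=\lfloor N^{1/10}\rfloor$, and consider the trajectories that are at $v$ at the times $\sqrt N,2\sqrt N,\dots,m\sqrt N$. By Lemma \ref{walk}(a), they are distinct except with probability $O(m^2N^{-1/4})=O(N^{-1/20})$. Condition on exchanges for which they are distinct.

From any stopping time on, each surviving blocker is destroyed before time $N$ with conditional probability at most $1/4$. So if $m'$ of our $m$ blockers survive, the conditional probability that their number falls to $\lfloor m'/2\rfloor$ before time $N$ is at most $1/2$. Blockers are destroyed one at a time, and reaching $0$ takes more than $\log_2m$ such stages. Hence all $m$ are destroyed by time $N$ with probability at most $1/m$.

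(b) In each of the twelve layers follow one particle. When it is removed, follow instead a particle at the node to which it jumped. This gives twelve independent biased random walks. By Lemma \ref{walk}(b), they are all at a prescribed node with probability at least $(2N)^{-12}$, at any time after $3N^3$. The thread that produces rings is independent of them. So from any configuration, the switch rings on a prescribed trajectory within time $3N^3+1$ with probability $\Omega(N^{-12})$. Apply this repeatedly to each blocker during $[0,t/2]$, and to each fixed node during $[t/2,t]$. Once the blockers are gone, a raised flag stays up.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an odd integer $B\ge200/\gamma$. Run one slow algorithm and $B$ independent \emph{copies}, each consisting of a fast algorithm and a switch with its flags and blockers. At node $v$, a copy proposes the slow verdict if its flag is up, and its fast verdict otherwise. The node outputs the majority of the $B$ proposals. This is a finite-state algorithm that depends only on $\varepsilon$ and $R$.

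Let $T$ be the time at which it converges. Let $T^*$ be the maximum of $T_0$ and the $B$ times $T_1$. We always have $T\le T^*$, and Lemmas \ref{slow} and \ref{switch} give $\E[(T^*)^2]=O(N^{32})$. This settles bounded $N$.

Call a copy \emph{good at $v$} if its fast verdict at $v$ is correct throughout $[2t_{32},N^{20}]$ and its flag at $v$ is down throughout $[N,N^6]$. By Corollary \ref{fast} and Lemma \ref{switch}(a), this has probability $1-O(N^{-\gamma/2})$, independently for the different copies. Let $F$ be the event that most copies are good at every node, that $T_0\le N^6$, and that $T^*\le N^{20}$. The last two conditions fail with exponentially small probability, so
\[
\Pr(F^c)=O(N^{1-\gamma B/4})=O(N^{-49}).
\]
On $F$, a copy that is good at $v$ proposes the correct verdict there at all times after $2t_{32}$. Until time $N^6$ it uses its fast verdict. Between $N^6$ and $N^{20}$ both verdicts are correct. After $N^{20}$ it uses the slow verdict. By Cauchy--Schwarz,
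\[
\E T\le2t_{32}+\sqrt{\E[(T^*)^2]\,\Pr(F^c)}=O(N^{1+\varepsilon}).
\]
There are $O(N)$ ticks per unit time, so the expected convergence time is $O(N^{2+\varepsilon})$.
\end{proof}

\section{Line Networks and Quantized Averages}

\subsection{Line Networks}

The exponent $2$ is forced by the usual information propagation argument (see \cite{RSSV}), which we recall. Take a line with $N=2m+1$ nodes. Give the first $m$ nodes the vote $+1$ and the last $m$ the vote $-1$. Run any algorithm, with any amount of memory, for both values $\pm1$ of the middle vote, using the same calls and coins.

An end node has the same output in both runs until the $m$ edges leading to it from the middle have been activated in order. Each edge has rate at most $3/2$, so for large $m$ this takes time more than $m/3$ with probability at least $1/2$. Until then one of the runs has not converged. So for one of the two inputs the expected convergence time is $\Omega(N^2)$ ticks. With Theorem \ref{main}, this gives the following.

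\begin{cor}
Consider the exponents $\alpha$ for which some finite-state algorithm solves binary consensus in expected convergence time $O(N^\alpha)$ on all connected graphs. Their infimum is $2$.
\end{cor}

\subsection{Quantized Averages}

\begin{cor}
Let the inputs $y_v$ lie in a fixed set $\{0,\dots,R\}$. For every $\varepsilon>0$, a finite-state algorithm makes all nodes output $\lfloor N^{-1}\sum_vy_v\rfloor$, in expected convergence time $O(N^{2+\varepsilon})$ on every connected graph.
\end{cor}

\begin{proof}
For $i=1,\dots,R$, run the algorithm of Theorem \ref{main} on the votes $y_v-i$. Output the number of \emph{yes} verdicts.
\end{proof}

\section{Conclusions}

We have shown that anonymous nodes with bounded memory and a randomized update rule can reach exact binary consensus on any fixed connected graph in $O(N^{2+\varepsilon})$ expected ticks. In the worst case over graphs, this is within a factor $O(N^\varepsilon)$ of what unlimited memory allows. On regular graphs our model coincides with uniform sampling of edges, so the bound holds there for population protocols as well.

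The number of states is very large and grows as $\varepsilon$ decreases, so the construction identifies the best exponent but is not a practical replacement for the four-state rule. We do not know whether a single finite-state algorithm achieves $N^2(\log N)^{O(1)}$, or how few states suffice to beat the exponent $3$.

\end{document}
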